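# Sharp thresholds for the Gaussian equivalence in Bayesian neural networks beyond the Breuer–Major condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective action for Bayesian one-hidden-layer networks of proportional width rests on a Gaussian approximation: a weighted sum of the activations of one neuron over the $P$ training inputs is treated as normal. The weights are integration variables, so they include vectors adapted to the data. We ask which weights defeat the approximation. For i.i.d. centred inputs in dimension $N_0$, with unit mean squared norm and Poincaré constant $O(1/N_0)$, we prove that (i) the sum is asymptotically normal exactly when each of its terms is negligible, simultaneously for all weights, if $P=o(N_0^2)$ for ReLU and if $P=o(N_0^3)$ for erf, tanh and sign; (ii) both thresholds are sharp, and at the threshold the approximation fails for the kernel regression coefficients of a monomial target. For Gaussian inputs with any covariance of diverging effective dimension, we obtain (iii) the exact threshold for every non-affine activation of polynomial growth. The Breuer–Major condition gives only $P=O(N_0^{1/2})$ for the standard activations. Subtracting the linear part of erf relaxes that condition, but for isotropic Gaussian inputs it lowers the true threshold from $N_0^3$ to $N_0^2$. These results concern the Gaussian step and do not establish that the effective action is exact.

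## I. Introduction

A Bayesian neural network that is much wider than its training set behaves as a Gaussian process [2]. The proportional regime, where the width $N_1$ is comparable to the number $P$ of examples, is harder. Linear networks can be solved there [3, 4]. For nonlinear networks, Pacelli et al. [1] derived an effective action in which an order parameter multiplies the infinite-width kernel, a picture that has since been extended and tested [5]. A rigorous reduction to linear models is known when the labels come from a matching random teacher [6].

For one hidden layer, the derivation in [1] has one key approximation. Once the readout is integrated out, a neuron with pre-activations $h\sim\mathcal N(0,C)$ enters only through

$$q=\frac{1}{\sqrt{\lambda_1N_1}}\sum_{\mu=1}^P\bar s^\mu\,\sigma(h^\mu).$$

Here $C$ is the Gram matrix of the inputs, $\lambda_1$ is the readout precision, and $\bar s$ is conjugate to the outputs. The variable $q$ is then replaced by a normal one.

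The justification offered is the Breuer–Major theorem [7] in a non-stationary form [8]. It requires bounded row sums $\sum_\nu|C_{\mu\nu}|^R$, where $R$ is the Hermite rank of $\sigma$. For Gaussian inputs in dimension $N_0$ this means $P=O(N_0^{R/2})$, and the usual activations have $R=1$. The authors of [1] expect this range to be too small, and they point out that removing the linear part of $\sigma$ raises $R$. They also note that the approximation is false for special configurations such as $\bar s=(1,0,\dots,0)$, which they assume to be negligible.

Are these obvious special configurations the only ones? A limit theorem for a fixed $\bar s$ cannot decide this, because the partition function integrates over all $\bar s$ and the important ones depend on the data.

The closest results come from random-feature models, where the same sum appears with inputs and neurons exchanged. One-dimensional central limit theorems for well-spread coefficients are known there for $P\propto N_0$ [9–11]. Wen et al. [12] treated $P\propto N_0^2$ by Wiener chaos methods. They found that Gaussian equivalence can fail through a low-dimensional polynomial component, which is also the mechanism behind our quadratic threshold. Kernel methods begin to learn polynomials of degree $k$ at $P\approx N_0^k$ [13], which suggests a threshold $N_0^k$, with $k$ the lowest nonlinear degree of $\sigma$.

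In this work we determine the threshold, uniformly over all weights and with no rate imposed on how well they are spread. The guess $N_0^k$ is right for the standard activations and a broad class of input laws, but it is wrong in general. To our knowledge, the cubic range for odd activations, the uniformity under Feller's condition alone, and the classification of all activations are new.

*Problem setting.* The inputs $x_1,\dots,x_P$ are independent copies of $x\in\mathbb R^{N_0}$, scaled so that $C_{\mu\nu}=x_\mu\cdot x_\nu$. We take $d,P\to\infty$ along a sequence of input laws satisfying

$$\mathbb Ex=0,\qquad \mathbb E|x|^2\to1,\qquad \operatorname{Var}f(x)\le \tfrac1d\,\mathbb E|\nabla f(x)|^2\tag{H}$$

for all locally Lipschitz $f$. We call $d$ the effective dimension. One can take $d\asymp N_0$ for isotropic Gaussian inputs, for the uniform law on the sphere, and for i.i.d. log-concave coordinates.

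The activation $\sigma$ is fixed, measurable and polynomially bounded. Its Hermite coefficients are $a_j=\mathbb E[\sigma(g)\mathrm{He}_j(g)]$, where $g$ is standard normal. For $s\in\mathbb R^P$, which stands for $\bar s/\sqrt{\lambda_1N_1}$, let

$$q_s=\sum_\mu s_\mu\,\sigma(w\cdot x_\mu),\qquad w\sim\mathcal N(0,\mathbb 1).$$

The law of $q_s$ is always taken over $w$, at fixed data. Its variance is $V(s)$, and $\mathbb E_wq_s^2=s^\top Ks$, where $K$ is the infinite-width kernel. Let $D(s)$ be the Kolmogorov distance between $q_s$ and the normal law with the same mean and variance. Set

$$\Delta(\varepsilon)=\sup\Big\{D(s):\ s\neq0,\ \|s\|_\infty\le\varepsilon\sqrt{V(s)}\Big\},$$

with $\sup\emptyset=0$. For $\varepsilon\to0$, the constraint is Feller's condition that every term be negligible. We say that **uniform Gaussian equivalence** holds if $\Delta(\varepsilon)\to0$ in probability for every sequence $\varepsilon\to0$.

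## II. Results

### A. Special configurations of one-hidden-layer networks

**Theorem 1.** *Assume (H) and that $\sigma$ is not a polynomial. Put $k=3$ if $\sigma$ is odd and $a_1\ne0$, and $k=2$ otherwise.*

*(i) If $P=o(d^k)$, uniform Gaussian equivalence holds.*

*(ii) Suppose that $P=o(d^k)$ and that $\sigma(g)+bg$ is not normal for any real $b$. For each $\varepsilon>0$ there is $\kappa>0$ such that, with probability tending to one, every $s\ne0$ with $\|s\|_\infty\ge\varepsilon\sqrt{V(s)}$ has $D(s)\ge\kappa$.*

*(iii) Suppose that $a_k\neq0$ and $N_0=O(d)$. If $\liminf P/d^k>0$, there are $\kappa>0$ and $\varepsilon\to0$ such that $\Delta(\varepsilon)\ge\kappa$ with probability tending to one.*

*(iv) Suppose that $a_k\neq0$, $N_0=O(d)$ and $P\asymp d^k$. There is a monomial of degree $k$, depending on the input law but not on the sample, whose values $y\in\mathbb R^P$ on the inputs have the following property. For every fixed $\eta\ge0$ there is $\kappa>0$ such that $D\big((K+\eta)^{-1}y\big)\ge\kappa$ with probability tending to one.*

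ReLU has $k=2$, while erf, tanh and sign have $k=3$. All four satisfy $a_k\neq0$. They also satisfy the hypothesis in (ii), as one sees by comparing the two tails of $\sigma(g)+bg$. Below the threshold, therefore, the special configurations are exactly those with a non-negligible term.

Part (iv) shows that the failure affects a configuration that matters. At fixed order parameters, the stationary point of the $\bar s$ integral in the zero-mean theory of [1] is a multiple of $(K+\eta)^{-1}y$, with $\eta$ proportional to the temperature.

Part (i) also gives the Student's $t$ form of the characteristic function $\Xi$ of the prior outputs, at exponential order. With $m=\mathbb E_wq_s$, and uniformly over $\|s\|_\infty\le\varepsilon\to0$,

$$\Xi(\bar s)^{1/N_1}=\mathbb E_we^{-q_s^2/2}=\frac{e^{-m^2/(2+2V(s))}}{\sqrt{1+V(s)}}+o(1).\tag{1}$$

Indeed, if $V(s)\le\varepsilon$, both sides are $e^{-m^2/2}+o(1)$. Otherwise the error is at most $2\Delta(\sqrt\varepsilon)$.

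### B. Exact threshold for an arbitrary activation with Gaussian inputs

Let $x\sim\mathcal N(0,\Sigma)$ with $\operatorname{Tr}\Sigma=1$. Two effective dimensions now enter:

$$d=1/\|\Sigma\|_{\rm op},\qquad d_2=1/\operatorname{Tr}\Sigma^2,\qquad d\le d_2\le d^2 .$$

Condition (H) holds with this $d$. To each degree we assign a sample size:

$$P_2=d^2,\qquad P_3=\begin{cases}d^3,&a_1\ne0,\\ d\,d_2,&a_1=0,\end{cases}\qquad P_{2j}=d_2^{\,j},\quad P_{2j+1}=d\,d_2^{\,j}\quad(j\ge2).$$

**Theorem 2.** *Let $x\sim\mathcal N(0,\Sigma)$ as above, with $d\to\infty$. Let $\sigma$ be non-affine, possibly a polynomial, and put*

$$P_*=\min\{P_k:\ k\ge2,\ a_k\ne0\}.$$

*Uniform Gaussian equivalence holds if and only if $P/P_*\to0$.*

For isotropic inputs, the setting of [1], the comparison is as follows.

| Activation | Hermite rank | Row-sum range | Threshold $P_*$ |
|---|---|---|---|
| ReLU, or $t+a(t^2-1)$ with $a\neq0$ | 1 | $N_0^{1/2}$ | $N_0^2$ |
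| erf, tanh, sign | 1 | $N_0^{1/2}$ | $N_0^3$ |
| ReLU minus its linear part | 2 | $N_0$ | $N_0^2$ |
| erf minus its linear part | 3 | $N_0^{3/2}$ | $N_0^2$ |
| any activation of rank $R\ge4$ | $R$ | $N_0^{R/2}$ | $N_0^{\lceil R/2\rceil}$ |

Raising the Hermite rank of erf thus shrinks the range of validity. To see why, let $u=\sum_\mu s_\mu x_\mu$. The cubic part of $q_s$ contains the non-Gaussian product $(u\cdot w)(w^\top\Sigma w-1)$, which can become visible at $P\asymp N_0^2$. When $a_1\neq0$, the linear part contains $u\cdot w$ without the small second factor, and it hides the product.

Bounded row sums are also not sufficient by themselves. For even $R\ge4$ and $P\asymp N_0^{R/2}$ they are of order one, yet Methods E shows that the unweighted sum has a non-normal limit. The theorem of [8] has a further hypothesis, decay away from the diagonal, which fails in that case.

### C. Gaussian equivalence in the deeper layers

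The deep theory of [1] repeats the Gaussian step with $C$ replaced by the renormalised kernels

$$K_0=C,\qquad (K_\ell)_{\mu\nu}=\gamma_\ell\,\mathbb E_{h\sim\mathcal N(0,K_{\ell-1})}[\sigma(h^\mu)\sigma(h^\nu)].$$

The factors $\gamma_\ell=\bar Q_\ell/\lambda_\ell>0$ are held fixed here. We define uniform Gaussian equivalence for $K_\ell$ as before, with $q_s=\sum_\mu s_\mu\sigma(h^\mu)$ and $h\sim\mathcal N(0,K_\ell)$.

**Theorem 3.** *Assume (H).*

*(i) Let the law of $x$ be symmetric, and let $\sigma$ be odd, non-decreasing, Lipschitz and nonlinear. If $P=o(d^3)$, uniform Gaussian equivalence holds for $K_\ell$, for every fixed $\ell$.*

*(ii) For ReLU it fails for $K_1$, however slowly $P\to\infty$.*

## III. Discussion

For weights satisfying Feller's condition, the Gaussian step of [1] is valid far beyond the scaling $P\propto N_0$ for which it was proposed. Its range is not determined by the Hermite rank. It depends on the lowest nonlinear degrees of $\sigma$ and on whether a linear term is present.

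The theorems do not make the effective action exact. The error in (1) is raised to the power $N_1$ inside an oscillatory integral, and such errors can change the free energy. Condensation of hidden units, studied in [14], is an effect that a central limit theorem cannot exclude. The deep theory also needs a joint approximation for extensively many sums, which Theorem 3 does not address.

The relevant dimension in Theorem 2 is $\operatorname{Tr}\Sigma/\|\Sigma\|_{\rm op}$. This is small for data with a few dominant principal components, such as natural images. The agreement with simulations reported in [1] presumably reflects properties of the particular labels, and identifying those properties remains open.

## Methods

### A. Notation and chaos expansion

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants hidden in $\lesssim$ may depend on $\sigma$ and on tensor and moment orders, but not on $d$, $P$ or $s$.

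In Sections A–E we only need $P\le d^{\Gamma}$ for a fixed $\Gamma$. Choose $\delta\in(0,1/8)$ with $P^\delta\le d^{1/4}$. We use countably many estimates on the data, each valid with probability tending to one. A diagonal argument gives events $\Omega$, with probability tending to one, on which each estimate is eventually valid. To prove a uniform statement, it then suffices to treat an arbitrary sequence of datasets in $\Omega$ and an arbitrary sequence of weights. We pass to subsequences freely.

**Moments of the inputs.** Let $M_j=\mathbb Ex^{\otimes j}$, $\Sigma=M_2$ and $\bar c=\mathbb E|x|^2$. The Appell tensors $W_j(x)$ are the symmetric tensors defined by the formal series

$$\frac{e^{\theta\cdot x}}{\mathbb Ee^{\theta\cdot x}}=\sum_j\frac{\langle\theta^{\otimes j},W_j(x)\rangle}{j!}.$$

Thus $W_0=1$, $W_1=x$, $W_2=x^{\otimes2}-\Sigma$, and

$$x^{\otimes j}=\sum_{i=0}^j\binom ji\operatorname{Sym}\big(M_{j-i}\otimes W_i(x)\big).\tag{2}$$

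For $j\ge1$ and symmetric $A$, the polynomial $\langle A,W_j\rangle$ has mean zero. Its $l$-th partial derivative is $j\langle A_l,W_{j-1}\rangle$, where $A_l$ is the $l$-th slice of $A$.

Applying (H) to powers of a function gives the standard bound $\|f-\mathbb Ef\|_p\lesssim d^{-1/2}\||\nabla f|\|_p$ for $p\ge2$. We iterate it, as in [15], using $\||\nabla f|\|_p^2\le\sum_l\|\partial_lf\|_p^2$. This yields

$$\|\langle A,W_j\rangle\|_p\lesssim d^{-j/2}|A|,\qquad \big\||x|^2-\bar c\big\|_p\lesssim d^{-1/2},\qquad |M_j|\lesssim d^{-j/4}.\tag{3}$$

The last bound follows from $|M_j|^2=\mathbb E(x_1\cdot x_2)^j$. Write $c_\mu=|x_\mu|^2$. By (3) with $p$ large and a union bound, on $\Omega$,

$$\max_\mu|c_\mu-\bar c|\le d^{-1/4},\qquad \max_{\mu\ne\nu}|x_\mu\cdot x_\nu|\le d^{-1/4}.\tag{4}$$

**Expansion of $q_s$.** Put $a_j(c)=c^{-j/2}\mathbb E[\sigma(\sqrt c\,g)\mathrm{He}_j(g)]$, so that $a_j(1)=a_j$. These functions are smooth, and the heat equation gives $a_j'(c)=a_{j+2}(c)/2$. With $I_j$ the multiple Wiener integral with respect to $w$,

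$$q_s-\mathbb E_wq_s=\sum_{j\ge1}\frac{I_j(F_j)}{j!},\qquad F_j=F_j(s)=\sum_\mu s_\mu a_j(c_\mu)\,x_\mu^{\otimes j},\qquad V(s)=\sum_{j\ge1}\frac{|F_j|^2}{j!}.$$

By (4) and Gershgorin's theorem, there is a fixed $J$ such that for all $j\ge J$ the Gram matrix of the unit tensors $(x_\mu/|x_\mu|)^{\otimes j}$ has spectrum in $[1/2,2]$. Hence, for $J'\ge J$,

$$\sum_{j\ge J'}\frac{|F_j|^2}{j!}\le2|s|^2\max_\mu\sum_{j\ge J'}\frac{c_\mu^{\,j}a_j(c_\mu)^2}{j!}=2|s|^2\Big(\sum_{j\ge J'}\frac{a_j^2}{j!}+o(1)\Big).\tag{5}$$

The inner sum is continuous in $c_\mu$, because it equals $\mathbb E\sigma(\sqrt{c_\mu}g)^2$ minus finitely many continuous terms. If $\sigma$ is not a polynomial, some $a_j$ with $j\ge J$ is non-zero, and therefore

$$V(s)\gtrsim|s|^2.\tag{6}$$

For a tensor $F$ of order $j$ and $1\le r<j$, let $\|F\|_{(r)}$ be the supremum of $\langle F,A\otimes B\rangle$ over unit tensors $A$ and $B$ of orders $r$ and $j-r$.

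**Lemma 1.** *Suppose that $V(s)=1$, $|s|\lesssim1$, and $\|F_j\|_{(r)}\to0$ for all fixed $1\le r<j$. Then $D(s)\to0$.*

*Proof.* We use the chaotic central limit theorem [16, Theorem 6.3.1]. It states that a sequence of centred chaos expansions is asymptotically normal if the variance of each order converges, the tails of the variance series are uniformly small, and all contractions $F_j\otimes_rF_j$ with $1\le r<j$ tend to zero.

The first condition holds along a subsequence, and the second is (5). The third follows from $|F_j\otimes_rF_j|\le\|F_j\|_{(r)}|F_j|$. ∎

### B. Sparse sums of independent vectors

The next lemma and its proof are a simplified form of a result of Guédon, Litvak, Pajor and Tomczak-Jaegermann [17].

**Lemma 2.** *Let $X_1,\dots,X_P$ be independent vectors in a Hilbert space, with $\|\langle A,X_\mu\rangle\|_p\le C_p\,\varsigma|A|$ for all $A$ and $p$. Put $\rho=\max_\mu|X_\mu|$ and $t_n=\varsigma\sqrt n\,(P/n)^\delta$. With probability $1-O(P^{-1/2})$, for all $n\le P$ and all unit $s$ with at most $n$ non-zero entries,*

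$$\Big|\,\Big|\sum_\mu s_\mu X_\mu\Big|^2-\sum_\mu s_\mu^2|X_\mu|^2\Big|\lesssim P^{-1/2}\rho^2+\rho\,t_n+t_n^2 .$$

*Proof.* By padding with zero vectors and rounding up, we may take $P$ and $n$ to be powers of two. Let $U_n$ be the set of vectors of norm at most one with at most $n$ non-zero entries. Let $\Lambda_n=\sup_{s\in U_n}|\sum s_\mu X_\mu|$. For a fixed $I\subset\{1,\dots,P\}$, define

$$Q(n,n')=\sup_{a\in U_n,\,b\in U_{n'}}\Big\langle\sum_{\mu\in I}a_\mu X_\mu,\sum_{\nu\notin I}b_\nu X_\nu\Big\rangle .$$

Put $\epsilon_n=n/(4P)$, and take an $\epsilon_n$-net of the unit ball on each support of size $n$. These nets contain at most $(12e)^n(P/n)^{2n}$ points in total.

For a net point $a$, the vector $v=\sum_{\mu\in I}a_\mu X_\mu$ is independent of the $X_\nu$ with $\nu\notin I$. Call such a $\nu$ exceptional if $|\langle v,X_\nu\rangle|>L\varsigma(P/n)^\delta|v|$. With $p=7/\delta$, this has conditional probability at most $(C_p/L)^p(n/P)^7$. For large $L$, the probability of more than $n/2$ exceptional indices is therefore at most

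$$\big[2e\,(C_p/L)^p(n/P)^6\big]^{n/2}.$$

If $L$ is a sufficiently large constant, the union bound over the net is at most $(n/2P)^n$. Its sum over $n$ is $O(1/P)$.

Outside this event, split $b$ into its exceptional and other coordinates, and approximate $a$ by a net point with the same support. This gives

$$(1-\epsilon_n)\,Q(n,n)\le Q(n,\lfloor n/2\rfloor)+Lt_n\Lambda_n .$$

Exchanging the roles of $a$ and $b$ gives, for $n\ge2$,

$$(1-\epsilon_n)\,Q(n,n/2)\le Q(n/2,n/2)+Lt_n\Lambda_n .$$

We have $Q(1,0)=0$ and $\sum_n\epsilon_n\le1/2$, and $t_n$ grows geometrically along powers of two. Iteration gives $Q(n,n)\lesssim t_n\Lambda_n$ for all $n$.

By Markov's inequality, with probability $1-O(P^{-1/2})$ this conclusion holds for all but a fraction $P^{-1/2}$ of the sets $I$. For the remaining sets we use $Q(n,n)\le\Lambda_n^2$.

The off-diagonal sum $\sum_{\mu\ne\nu}s_\mu s_\nu\langle X_\mu,X_\nu\rangle$ is four times the average over $I$ of the bilinear form above at $a=b=s$. Its absolute value is thus $\lesssim P^{-1/2}\Lambda_n^2+t_n\Lambda_n$. This first gives $\Lambda_n\lesssim\rho+t_n$, and then the claim. ∎

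We say that a family $(X_\mu)$ has **scale** $\varsigma$ if

$$\Big|\sum_\mu s_\mu X_\mu\Big|\lesssim\big(1+\varsigma\sqrt n\,(P/n)^\delta\big)|s|$$

for every $n$ and every $s$ with at most $n$ non-zero entries. Lemma 2 provides this on $\Omega$ whenever $\rho\lesssim1$.

The scale is preserved when $X_\mu$ is multiplied by bounded scalars or tensored with bounded vectors. This follows from Schur's inequality $\|G\circ H\|_{\rm op}\le\|G\|_{\rm op}\max_\mu H_{\mu\mu}$ for positive semidefinite matrices. From (3) and (4) we obtain the following scales.

- $W_j(x_\mu)$ has scale $d^{-j/2}$, so $x_\mu^{\otimes r}$ has scale $d^{-1/2}$ for all $r\ge1$.
- $x_\mu^{\otimes r}$ has scale $d^{-1}$ for $r\ge3$, because $x^{\otimes3}=W_2\otimes x+\Sigma\otimes x$ and $|\Sigma|\lesssim d^{-1/2}$.
- $(c_\mu-\bar c)x_\mu$ has scale $d^{-1}$, by Hölder's inequality and Lemma 2.

**Lemma 3.** *Let $(X_\mu)$ and $(Y_\mu)$ have scales $\varsigma,\varsigma'\le d^{-1/2}$. If $|s|\lesssim1$ and $\|s\|_\infty\to0$, then*

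$$\sup_{|A|=|B|=1}\Big|\sum_\mu s_\mu\langle A,X_\mu\rangle\langle B,Y_\mu\rangle\Big|\lesssim\varsigma\varsigma'\sqrt P+o(1).$$

*Proof.* Order the indices by decreasing $|s_\mu|$, and group the ranks $n,\dots,2n-1$ for $n=1,2,4,\dots$. In such a block, $|s_\mu|\lesssim n^{-1/2}$, and also $|s_\mu|\lesssim\|s\|_\infty^{1/2}n^{-1/4}$. By Cauchy–Schwarz and the two scale bounds, the block contributes at most a constant times

$$\|s\|_\infty^{1/2}n^{-1/4}+(\varsigma+\varsigma')(P/n)^\delta+\varsigma\varsigma'\sqrt n\,(P/n)^{2\delta}.$$

The three geometric series sum to $O\big(\|s\|_\infty^{1/2}+d^{-1/4}+\varsigma\varsigma'\sqrt P\big)$. ∎

### C. Proof of Theorem 1 below the threshold

Let $P=o(d^k)$. We first show that

$$|s|\lesssim1,\quad|F_1(s)|\lesssim1,\quad\|s\|_\infty\to0\quad\Longrightarrow\quad\|F_j(s)\|_{(r)}\to0\ \text{ for all }1\le r<j.\tag{7}$$

Apply Lemma 3 to $x_\mu^{\otimes r}$ and $x_\mu^{\otimes(j-r)}$, with weights $s_\mu a_j(c_\mu)$. This gives $\|F_j\|_{(r)}\lesssim\sqrt P/d+o(1)$, which settles $k=2$.

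For $k=3$ only odd $j$ occur. If $j\ge5$, one of $r$ and $j-r$ is at least 3, and the bound improves to $\sqrt{P/d^3}+o(1)$. For $j=3$, symmetry reduces us to $r=1$. Write

$$F_3=\sum_\mu s_\mu a_3(c_\mu)\,x_\mu\otimes W_2(x_\mu)+u\otimes\Sigma,\qquad u=\sum_\mu s_\mu a_3(c_\mu)x_\mu .$$

Lemma 3 bounds the first term by $O(\sqrt{P/d^3})+o(1)$.

Since $a_1\ne0$, the ratio $\omega=a_3(\bar c)/a_1(\bar c)$ is bounded, and $a_3(c)-\omega a_1(c)=O(|c-\bar c|)$. The scale of $(c_\mu-\bar c)x_\mu$ then gives $|u-\omega F_1|\lesssim1+\sqrt P/d$. Hence

$$|u\otimes\Sigma|\lesssim d^{-1/2}+\sqrt{P/d^3}\to0 .$$

This proves (7). The argument for $F_3$ used only $a_1\neq0$ and $P=o(d^3)$.

*Part (i).* Normalise $V(s)=1$. Then $|F_1|\le1$, and $|s|\lesssim1$ by (6). Now apply (7) and Lemma 1.

*Part (ii).* Suppose, for a contradiction, that $V(s)=1$, $D(s)\to0$ and, after relabelling, $s_1\to t\neq0$. Split the remaining coordinates as $s'=s^{L}+s^{S}$, where $s^L$ contains those larger than $d^{-1/16}$ in absolute value.

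By (6), $\sum_\mu|s^L_\mu|\lesssim d^{1/16}$. Then (4) gives $|F_1(s^L)|\lesssim1$, so (7) applies to $s^S$. Let $e=x_1/|x_1|$. For $j\ge2$, the contraction of $F_j(s')$ with $e$ has norm at most

$$\|F_j(s^S)\|_{(1)}+O\big(d^{-1/4+1/16}\big)\to0 .$$

Thus $F_j(s')$ differs by $o(1)$ from its restriction to $e^\perp$. With (5), and with $g=w\cdot e$, we obtain in $L^2$

$$q_s=t\,\sigma(g)+bg+(\text{a variable independent of }g)+o(1),$$

where $b=\lim F_1(s')\cdot e$. By Cramér's decomposition theorem, a normal limit would force $t\sigma(g)+bg$ to be normal or constant. Both are excluded by the hypotheses. ∎

### D. Special configurations at the threshold

We now prove parts (iii) and (iv). Weights can be set to zero on surplus examples, so we may assume $P\asymp d^k$ in both.

**A subspace with bounded variance.** Let $\mathcal V\subset\mathbb R^P$ be spanned by the vectors $(a_j(c_\mu))_\mu$ and $(a_j(c_\mu)x_{\mu l})_\mu$, for $0\le j<J$ and $l\le N_0$. Its dimension is $O(d)$. Let $\Pi$ be the orthogonal projection onto it.

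If $s\perp\mathcal V$, then $\mathbb E_wq_s=0$, and the terms $i=0,1$ of (2) drop out of $F_j$ for $j<J$. Each remaining term has norm

$$\lesssim|M_{j-i}|\big(1+\sqrt{P/d^{\,i}}\big)|s|.$$

This is $O(|s|)$ when $i\ge k$. The only other case is $k=3$, $i=2$. There $j-i$ is odd, so $|M_{j-i}|\lesssim d^{-1/2}$ and the bound is again $O(|s|)$. Together with (5),

$$s^\top Ks\lesssim|s|^2\qquad\text{for }s\perp\mathcal V.\tag{8}$$

**Choice of the monomial.** For $\mathbf l=(l_1,\dots,l_k)$, let $y^{\mathbf l}_\mu=x_{\mu l_1}\cdots x_{\mu l_k}$. Summing over an orthonormal basis $\{e\}$ of $\mathcal V$, we have on $\Omega$

$$\sum_{\mathbf l}|\Pi y^{\mathbf l}|^2=\sum_e\Big|\sum_\mu e_\mu x_\mu^{\otimes k}\Big|^2\lesssim d\,(1+P/d^2)+|\Sigma|^2P\lesssim P/d .$$

For $k=3$ this uses the scale $d^{-1}$ of $x_\mu^{\otimes3}$. For $k=2$ it uses $x^{\otimes2}=W_2+\Sigma$ and $\sum_e(\sum_\mu e_\mu)^2\le P$.

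The $O(d^k)$ numbers $\mathbb E(y_1^{\mathbf l})^2$ are each $O(d^{-k})$, and their sum is $\mathbb E|x|^{2k}\to1$. So at least a constant times $d^k$ of them are $\gtrsim d^{-k}$. Among these we can choose a deterministic $\mathbf l$ with $\mathbb E[|\Pi y^{\mathbf l}|^2;\Omega]\lesssim1/d$.

Write $y=y^{\mathbf l}$ and $S=\{l_1,\dots,l_k\}$, and let $x_{\mu,S}$ be the restriction of $x_\mu$ to $S$. By (3) and the inequalities of Markov and Chebyshev, we may shrink $\Omega$ so that

$$|y|\asymp1,\qquad|\Pi y|\to0,\qquad\sum_\mu|x_{\mu,S}|^{2k+2}\to0.\tag{9}$$

In particular, $\|y\|_\infty\to0$.

**Two configurations.** Let $s^\circ=y-\Pi y$ and $s^*=(K+\eta)^{-1}y$. Both satisfy

$$|s|\lesssim1,\qquad V(s)\asymp1,\qquad s\cdot y\gtrsim1.\tag{10}$$

For $s^\circ$ this follows from (6), (8) and (9). For $s^*$, the upper bounds hold because (6) bounds the spectrum of $K$ from below. Cauchy–Schwarz and (8) give

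$$y\cdot s^*\ge\frac{(y\cdot s^\circ)^2}{s^{\circ\top}(K+\eta)s^\circ}\gtrsim1,$$

and then $V(s^*)\gtrsim1$ by (6). Moreover $\|s^\circ\|_\infty\to0$, so $s^\circ$ satisfies Feller's condition.

**Non-normality.** It remains to show that (10) is incompatible with $D(s)\to0$ along any subsequence. Conditioning on the coordinates $w_S$ restricts each $F_j$ to $S$.

For $j>k$, the restriction tends to zero by (9) and Cauchy–Schwarz, and (5) controls the tail of the series. The entry $\mathbf l$ of $F_k$ equals $a_k\,s\cdot y+o(1)$, which stays away from zero. Along a subsequence, therefore, $\mathbb E[q_s-\mathbb E_wq_s\mid w_S]$ converges in $L^2$ to a polynomial $Z$ of degree exactly $k$ in at most $k$ independent normal variables.

Suppose that $D(s)\to0$ and $V(s)\to v$. Jensen's inequality and uniform integrability give

$$\mathbb E(|Z|-t)_+\le\mathbb E(\sqrt v\,|g|-t)_+\qquad\text{for all }t>0.$$

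So $Z$ would have sub-Gaussian tails. This is impossible, because a polynomial of degree at least two grows at least quadratically on an open cone. ∎

### E. Gaussian inputs and arbitrary activations

**Sufficiency in Theorem 2.** Define $\varsigma_{2j}=d_2^{-j/2}$ and $\varsigma_{2j+1}=d^{-1/2}d_2^{-j/2}$. Since $d_2\le d^2$, we have $\varsigma_r\varsigma_{r'}\le\varsigma_{r+r'}$. Also $P_k=\varsigma_k^{-2}$, apart from two *exceptional cases*: $k=2$, and $k=3$ with $a_1\neq0$.

For Gaussian inputs, $M_i=0$ for odd $i$, and $|M_i|\lesssim d_2^{-i/4}$ by Wick's formula. Hypercontractivity gives $\||x|^2-1\|_p\lesssim d_2^{-1/2}$. By (2), (3) and Hölder's inequality,

$$\big\|(|x|^2-1)^i\langle A,x^{\otimes r}\rangle\big\|_p\lesssim\varsigma_{r+2i}|A|.\tag{11}$$

So $(c_\mu-1)^ix_\mu^{\otimes r}$ has scale $\varsigma_{r+2i}$.

Let $P=o(P_*)$. We verify (7). Fix $j\ge2$, and let $k=j+2i$ be the least degree of this form with $a_k\ne0$. If there is none, take $i$ so large that $\varsigma_k^2P\to0$. The relation $a_j'(c)=a_{j+2}(c)/2$ gives $a_j(c)=O(|c-1|^i)$. Lemma 3 then yields

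$$\|F_j\|_{(r)}\lesssim\varsigma_{r+2i}\,\varsigma_{j-r}\sqrt P+o(1)\le\varsigma_k\sqrt P+o(1).$$

This tends to zero outside the exceptional cases. In those cases $j=k$ and $P=o(d^k)$, so the arguments of Section C for $F_2$ and $F_3$ apply.

It remains to prove (6) when $\sigma$ is a polynomial, say of degree $k\ge2$. Then $a_k(c)$ is a non-zero constant and $P=o(P_k)$.

Outside the exceptional cases, let $X_\mu=x_\mu^{\otimes k}$. For $k=2$, let $X_\mu$ be the projection of $x_\mu^{\otimes2}$ orthogonally to $\Sigma$. For $k=3$ with $a_1\ne0$, project $x_\mu^{\otimes3}$ orthogonally to all tensors $\operatorname{Sym}(\Sigma\otimes u)$. In these two cases $X_\mu$ is also the projection of $W_k(x_\mu)$. By (3) and (11), Lemma 2 applies in every case with $\varsigma=P_k^{-1/2}$.

Since $|\operatorname{Sym}(\Sigma\otimes u)|^2\ge|\Sigma|^2|u|^2/3$, the component removed by the projection has norm at most $\sqrt3\,|x_\mu|^{k-2}x_\mu^\top\Sigma x_\mu/|\Sigma|$. By (11), this tends to zero uniformly in $\mu$ on $\Omega$. So $|X_\mu|\to1$ uniformly, and Lemma 2 with $n=P$ gives

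$$V(s)\gtrsim\Big|\sum_\mu s_\mu X_\mu\Big|^2=(1+o(1))|s|^2.$$

Lemma 1 now proves sufficiency.

**Necessity in Theorem 2.** Within each parity, $P_k$ is non-decreasing in $k$. Suppose that $P/P_*\not\to0$. After passing to a subsequence and discarding examples, we have $P=\lfloor\alpha P_k\rfloor$ with $\alpha>0$. Here $k$ is the lowest even, or the lowest odd, degree at least two with $a_k\neq0$. Subtracting a constant from $\sigma$, we may assume $a_0=0$.

Take $\Sigma$ diagonal with its largest entry first, and write $x=\Sigma^{1/2}z$ with $z$ standard normal. Put $\theta=\Sigma^{1/2}w$ and $\tau=|\theta|^2$. Along a subsequence, $\sqrt{d_2}/d\to\beta$ and

$$\big(w_1,\ \sqrt{d_2}\,(\tau-1),\ d_2\,w^\top\Sigma^2w\big)\Longrightarrow(g,\zeta,\chi).$$

We can write $\zeta=\beta(g^2-1)+\zeta'$ and $\chi=\beta^2g^2+\chi'$, with $(\zeta',\chi')$ independent of $g$. If $\beta=0$, then $\chi=1$, and $\zeta\sim\mathcal N(0,2)$ by Lindeberg's theorem.

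We take $s_\mu=y(x_\mu)/\sqrt P$, with $y$ the polynomial in the table below. Gaussian integration by parts gives $m(w)=\mathbb E_x[y(x)\sigma(w\cdot x)]$. A Taylor expansion at $\tau=1$ then gives the limit $Z$ of $\sqrt P\,m(w)$, listed up to a non-zero factor.

| Case | $y$ | $m(w)$ | $Z$ |
|---|---|---|---|
| $k=2$, or $k=3$ with $a_1\ne0$ | $\mathrm{He}_k(z_1)$ | $a_k(\tau)\,d^{-k/2}w_1^k$ | $g^k$ |
| $k=3$ with $a_1=0$ | $z_1$ | $a_1(\tau)\,d^{-1/2}w_1$ | $g\zeta$ |
| $k=2j\ge4$ | $1$ | $a_0(\tau)$ | $\zeta^j$ |
| $k=2j+1\ge5$ | $\sqrt{d_2}\,z_1(z^\top\Sigma z-1-2/d)$ | $a_3(\tau)\sqrt{d_2/d}\;w_1\,w^\top\Sigma^2w$ | $g\zeta^{j-1}\chi$ |

In no case is $Z$ sub-Gaussian. If $\beta>0$, it is conditionally a polynomial of degree at least two in $g$. If $\beta=0$, it is a monomial of degree at least two in independent normal variables.

In each case $y$ has bounded moments and $1\le\mathbb Ey^2\le6$. Hence $\|s\|_\infty\to0$ in probability, and we may assume $\mathbb Ey^2\cdot\mathbb E\sigma(g)^2\to v>0$.

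To find the law of $q_s$ at fixed data we use two independent copies $w,w'$, as in [18]. The Gram matrix of $\theta,\theta'$ tends to the identity in probability. Also $\theta_1\to0$ and $\sqrt{d_2}\,|\Sigma\theta|\to0$ in probability, since $d_2\,\mathbb E|\Sigma\theta|^2=d_2\operatorname{Tr}\Sigma^3\le1/d$. The same holds for $\theta'$.

Resampling the component of $z$ in the span of $\theta,\theta'$ therefore changes $y$ by $o(1)$ in every $L^p(dz)$. It also makes $y$ independent of $(w\cdot x,\,w'\cdot x)$. Consequently, given $w$ and $w'$, the vector

$$\big(y(x)\sigma(w\cdot x),\ y(x)\sigma(w'\cdot x)\big)$$

has covariance tending to $v\mathbb 1$ in probability. Its fourth moments are bounded when $|\theta|,|\theta'|\le2$.

By Lyapunov's theorem over the data, $(q_s(w),q_s(w'))$ converges in law to two independent copies of

$$Z+\sqrt v\,g_0,\tag{12}$$

where $g_0$ is an independent standard normal variable. The characteristic function of $q_s$ at fixed data thus has a convergent mean and a vanishing variance. So the law of $q_s$ at fixed data converges to (12) in probability.

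The law (12) is continuous and not normal, so its Kolmogorov distance from the set of all normal laws is positive. Finally, $V(s)\ge v/2$ with probability tending to one, so $s$ satisfies Feller's condition. Uniform Gaussian equivalence fails. ∎

### F. Extension to the deeper layers

*Proof of Theorem 3(i).* Let $\varphi_0(x)=x$. Define $\varphi_\ell(x)=\sqrt{\gamma_\ell}\,\sigma\big(G_\ell(\varphi_{\ell-1}(x))\big)$, regarded as an element of an $L^2$ space, where $G_\ell$ is an isonormal Gaussian process. Then $K_\ell$ is the Gram matrix of the vectors $\varphi_\ell(x_\mu)$.

The map $\varphi_\ell$ is odd and Lipschitz, with a constant independent of the dimension. Hence $\varphi_\ell(x)$ is centred and satisfies a Poincaré inequality with constant $O(1/d)$.

We have $|\varphi_\ell|^2=\gamma_\ell\,\mathbb E_g\,\sigma(|\varphi_{\ell-1}|g)^2$. By (3) and induction, this converges in $L^2$ to a constant $b_\ell>0$. So $\varphi_\ell(x)/\sqrt{b_\ell}$ satisfies (H), with effective dimension of order $d$.

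The activation $\sigma(\sqrt{b_\ell}\,\cdot)$ is odd and not a polynomial, and its first Hermite coefficient is positive. The proof of Theorem 1(i) never uses $N_0$ and holds in any separable Hilbert space, so it applies. ∎

*Proof of Theorem 3(ii).* For ReLU, $a_0^2=1/(2\pi)$. By (3), for fixed $\mu$ and $\nu$,

$$(K_1)_{\mu\nu}\to\gamma_1\big[a_0^2+(\tfrac12-a_0^2)\delta_{\mu\nu}\big]\quad\text{in probability}.$$

Give weight $1/n$ to each of the first $n$ examples, and let $n\to\infty$ slowly enough. By the law of large numbers, conditionally on the common Gaussian component, $q_s$ converges in law to

$$\sqrt{\gamma_1}\;\mathbb E\Big[\sigma\Big(a_0g+\sqrt{\tfrac12-a_0^2}\;g'\Big)\,\Big|\,g\Big],$$

where $g'$ is an independent copy of $g$. This variable is positive and strictly increasing in $g$, so its law is continuous and not normal. Since $\|s\|_\infty=1/n$ and $V(s)$ stays away from zero, Feller's condition holds and the equivalence fails. ∎
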